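# Must Relaxed Acceptance Be Lossy? Optimal Certificates and Lossless Decoders for Speculative Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Relaxed speculative decoding accepts any draft token that the target model finds probable enough. This can give speed guarantees without assumptions on the target's margins, but it lets the drafter influence the text. We show that this influence can be removed at the cost of a universal constant in the worst-case guarantee. To every acceptance criterion defined by a level set of the target distribution we attach an explicit certificate $S$. With one draft per call, long outputs, and total squared Hellinger error $D$, the optimal number of target calls over all decoders is $\Theta(1+D/S)$. The same holds for KL error under the additive, multiplicative and entropy-based criteria. This rate is attained by exactly sampling from a new truncation of the target, so the output distribution does not depend on the drafter. For the three named criteria and small per-token error, we also determine the optimal rate at every tree width, and again attain it losslessly. Finally, we show that randomness is indispensable. Every deterministic, drafter-independent rule that obeys these criteria needs nearly linearly many calls on some target, however accurate the drafter is.

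## 1 Introduction

Speculative decoding saves time by letting a small model guess tokens that a large model then checks in parallel (Stern et al., 2018; Leviathan et al., 2023; Chen et al., 2023). In its original forms it is *lossless*: the drafter affects the running time but not the distribution of the text.

Greedy verification is fragile, because a tiny drafter error can reverse a near tie. Many systems therefore use *relaxed* acceptance, which keeps any draft token whose target probability clears a threshold. Sharma (2026) observed that the usual criteria are level sets of the target distribution, and computed the least KL divergence that can cause a rejection at one step. For additive relaxation with tolerance $t$, this certificate is at least $t^2/2$ whatever the target's margin. The price is that the drafter now chooses among the acceptable tokens.

This leaves two questions. How many target calls does a whole generation require when only the drafter's total error is bounded? And must we give up losslessness to obtain a guarantee that is free of margins?

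We answer both. The sampler constructed below emits only tokens that the criterion accepts and depends only on the target. Up to a constant, its worst-case speed guarantee matches that of every lossy decoder for the criterion. Losslessness here is relative to this sampler, as it is for any decoder run with truncation or a temperature.

We make the following contributions. Below, $n$ is the output length, $D$ the total drafter error, and $W$ the number of drafts per call.

- **An optimal certificate, attained losslessly.** For every level-set criterion and $W=1$, a lossless decoder makes at most $6+162D/S$ calls in expectation. On long outputs, every decoder needs $D/(12S)$ in the worst case. The lower bound measures error by squared Hellinger distance, and it extends to KL for monotone criteria (Theorem 4.7). A single family of samplers serves all criteria.
- **The certificates of practical criteria.** We obtain $S=1-\sqrt{1-t^2}$ for additive relaxation, and $S=0$ for greedy and top-$m$ acceptance. For Medusa's criterion on targets of entropy at most $H_0$, we obtain $S=\Theta(1/H_0)$, whereas the one-step certificate can be $O(e^{-H_0})$.
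- **The optimal rate for trees.** For additive, multiplicative and entropy-based acceptance with small $D/n$, both the lossy and the lossless optimum are
$$\Theta\!\left(1+\frac{D/S}{1+\log W/\log(n/D)}\right)$$
at every width $W$ (Theorem 5.4).
- **The limits of losslessness.** A deterministic lossless decoder needs $n/\log_2(nW+1)$ calls even as $D\to0$ (Theorem 6.1). We also quantify a regime in which lossy decoding does win, namely when the error is uniformly below the one-step certificate (Theorem 6.2).

Our comparisons concern worst-case guarantees. We have not optimized the constants, and we report no experiments.

## 2 Related Works

The closest work is Sharma (2026), from which we take the level-set view of acceptance and the idea of certifying a criterion by a divergence. Those certificates concern one step of a decoder that drafts the most likely tokens of the drafter. Ours concern a whole generation and are optimal over all decoders.

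**Relaxed acceptance.** Medusa accepts tokens above an entropy-dependent threshold (Cai et al., 2024), following the truncation rule of Hewitt et al. (2022). Wang et al. (2026) and Xia et al. (2026) study the behavior and failure modes of lossy verifiers. Yin et al. (2024) trade rejection probability against bias relative to a fixed distribution. We instead fix the set of permitted tokens and choose the distribution.

**Lossless verification.** With one draft we use the block verification algorithm of Sun et al. (2025), for which we prove a Hellinger bound. Logarithmic gains from large trees appear in Kobus and Gündüz (2025), Pankratov and Alistarh (2025), and Pan (2026), where the distribution to be sampled is given. Our tree routine is a form of rejection sampling. It follows the familiar principle that $W$ proposals can absorb about $\log W$ nats of divergence (Chatterjee and Diaconis, 2018). Both routines serve here as tools.

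**Sparse and smooth samplers.** Our sampler averages the square roots of $1.5$-entmax distributions (Peters et al., 2019) over a range of scales. Epasto et al. (2020) construct a soft-max that never selects a poor option and is Lipschitz in $\ell_q$ norms. They also show that no such map is Lipschitz in KL. We need an intermediate property, Lipschitz continuity in Hellinger distance, with a constant matched to an arbitrary criterion.

**Lower bounds and reproducibility.** Daliri et al. (2025) use shared randomness to make the sampled text invariant to the drafter. Hellerstein (2026) proves parallel lower bounds using random chains of constraints. Our hard instances are also random chains, but must respect an error budget on every path. The use of a fixed-point theorem in Section 6 is inspired by work on replicable learning (Chase et al., 2023; Dixon et al., 2023).

## 3 Preliminaries

### 3.1 Speculative Decoding

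Let $V$ be a finite vocabulary and $\Delta$ the set of distributions on $V$, which we call *rows*. A *prefix* is a string $h$ of length less than $n$. A target assigns a row $p_h$ to each prefix, and a drafter assigns a row $q_h$. Target rows belong to a class $\mathcal P\subseteq\Delta$ that is closed under permutations of $V$. Unless stated otherwise, $\mathcal P=\Delta$.

A *decoder of width $W$* is a randomized algorithm with free access to the drafter. In one *call* it chooses $W$ drafts in $V^n$ and receives $p_h$ for every proper prefix $h$ of each draft. These prefixes are then *evaluated*. After $T$ calls it outputs a string $X\in V^n$ whose proper prefixes have all been evaluated.

A draft tree with $W$ leaves fits in one call. The model allows dynamic trees, backtracking and unlimited computation.

### 3.2 Acceptance Criteria

A *level-set criterion* assigns to each row a nonempty set $\mathcal A(p)\subseteq V$ of accepted tokens. We require that it commute with permutations of $V$, and that $v\in\mathcal A(p)$ and $p(u)\ge p(v)$ imply $u\in\mathcal A(p)$.

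Write $p_{\max}=\max_v p(v)$, and let $H$ denote entropy. The main examples accept the modes of $p$ and all tokens with $p(v)>\vartheta(p)$, where

- $\vartheta(p)=p_{\max}-t$ for **additive** relaxation;
- $\vartheta(p)=\alpha p_{\max}$ for **multiplicative** relaxation;
- $\vartheta(p)=\min\{\epsilon_0,\delta_0e^{-H(p)}\}$ for **entropy-based** acceptance.

All parameters lie in $(0,1)$. A criterion of this form is *monotone* if $\vartheta$ does not decrease when mass moves from a token to one that is at least as probable. All three examples are monotone.

A decoder is *valid* if, for every target and drafter, almost surely $X_i\in\mathcal A(p_{X_{<i}})$ for all $i$. It is *lossless* if the law of $X$ does not depend on the drafter.

### 3.3 Error Budgets

Logarithms are natural unless marked. The Hellinger distance is $d(p,q)=\|\sqrt p-\sqrt q\|_2$. It satisfies $d(p,q)^2\le \mathrm{KL}(p\Vert q)$ by Lemma A.1.

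Let $\mathrm{Div}$ be either $d^2$ or $\mathrm{KL}$. A target–drafter pair has *budget* $D>0$ if
$$\sum_{i=1}^n \mathrm{Div}(p_{x_{<i}},q_{x_{<i}})\le D\qquad\text{for every }x\in V^n .$$
Let $T_{\rm any}(n,D,W)$ be the infimum, over valid decoders, of the worst-case value of $\mathbb E T$ on such pairs. Define $T_{\rm lossless}(n,D,W)$ in the same way over valid lossless decoders.

Our lower bounds respect the budget on every string. Our upper bounds need it only in expectation.

## 4 Single Draft Acceptance

### 4.1 The Certificate and the Sampler

Let $\theta_p$ be the largest probability of a rejected token, with $\theta_p=0$ if no token is rejected. Define
$$F_p(s)=\sum_{v}\bigl(\sqrt{p(v)}-s\bigr)_+^2,\qquad S_p=F_p\bigl(\sqrt{\theta_p}\bigr),\qquad S=\inf_{p\in\mathcal P}S_p .$$
Thus $S_p\in(0,1]$ adds up the squared margins of all accepted tokens on the square-root scale. We assume that some row of $\mathcal P$ has a rejected token. The infimum can then be restricted to such rows.

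For such a row, let $x^*$ be a most probable rejected token. The certificate $R_p$ of Sharma (2026) is the least $\mathrm{KL}(p\Vert q)$ for which $q$ has a rejected mode. One such $q$ is obtained by raising $x^*$ to $p_{\max}$ and renormalizing. By $\log(1+x)\le x$ and Lemma A.1,
$$R_p\le\log(1+p_{\max}-\theta_p)+\theta_p\log\frac{\theta_p}{p_{\max}}\le 4\bigl(\sqrt{p_{\max}}-\sqrt{\theta_p}\bigr)^2\le4S_p. \tag{1}$$
So $S_p$ is never much smaller than $R_p$.

For $\sigma\in(0,1]$, define the sampler $\pi_\sigma$ by
$$a_p(v)=\int_0^{\sqrt{p(v)}}\bigl(\sigma-F_p(s)\bigr)_+\,ds,\qquad \pi_\sigma(p)(v)=\frac{a_p(v)^2}{\|a_p\|_2^2}. \tag{2}$$
This definition does not involve the criterion. Since $F_p$ is piecewise quadratic, $\pi_\sigma(p)$ can be computed by sorting $p$ and taking running sums.

**Lemma 4.1 (Support and smoothness).** *For all rows $p,q$:*

1. *$\pi_\sigma(p)$ is supported on $\mathcal A(p)$ if and only if $\sigma\le S_p$.*
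2. *$\|a_p\|_2^2\ge\sigma^3/3$, and $\pi_\sigma(p)(v)\le3p(v)/\sigma$.*
3. *$d(\pi_\sigma(p),\pi_\sigma(q))^2\le 27\,d(p,q)^2/\sigma$.*
4. *If $|\sqrt\sigma-\sqrt{\sigma'}|\le d(p,q)$, then $d(\pi_\sigma(p),\pi_{\sigma'}(q))^2\le300\,d(p,q)^2/\sigma$.*

*Proof.* The function $F_p$ is continuous, starts at $F_p(0)=1$, and decreases strictly until it reaches zero. Hence $a_p(v)>0$ exactly when $F_p(\sqrt{p(v)})<\sigma$. This gives part 1.

For $\rho\in(0,1]$, let $\tau_\rho(p)\ge0$ solve $F_p(\tau_\rho(p))=\rho$, and put $u_\rho=(\sqrt p-\tau_\rho(p))_+$. Since $(\sigma-F_p(s))_+=\int_0^\sigma \mathbf 1\{s>\tau_\rho(p)\}\,d\rho$, we have
$$a_p=\int_0^\sigma u_\rho\,d\rho .$$
The vectors $u_\rho$ are nonnegative, increase with $\rho$, and satisfy $\|u_\rho\|_2^2=\rho$. Therefore
$$\|a_p\|_2^2\ge\int_0^\sigma\!\!\int_0^\sigma\min(\rho,\rho')\,d\rho\,d\rho'=\sigma^3/3 .$$
Together with $a_p(v)\le\sigma\sqrt{p(v)}$, this gives part 2.

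For part 3, write $d=d(p,q)$ and $w_p=(\sigma-F_p)_+$. The triangle inequality gives $|\sqrt{F_p(s)}-\sqrt{F_q(s)}|\le d$. The map $x\mapsto(\sigma-x^2)_+$ is $2\sqrt\sigma$-Lipschitz, so $|w_p-w_q|\le2\sqrt\sigma\,d$.

By symmetry, assume $\tau_\sigma(p)\le\tau_\sigma(q)$. Both $w_p$ and $w_q$ then vanish below $\tau_\sigma(p)$, and
$$|a_p(v)-a_q(v)|\le\int_0^{\sqrt{p(v)}}|w_p-w_q|+\left|\int_{\sqrt{q(v)}}^{\sqrt{p(v)}}w_q\right|\le2\sqrt\sigma\,d\,u_\sigma(v)+\sigma\bigl|\sqrt{p(v)}-\sqrt{q(v)}\bigr| .$$
Hence $\|a_p-a_q\|_2\le3\sigma d$. Nonzero vectors $a,b$ with normalizations $\hat a,\hat b$ satisfy
$$\|a-b\|^2=(\|a\|-\|b\|)^2+\|a\|\,\|b\|\,\|\hat a-\hat b\|^2 .$$
Part 3 now follows from part 2.

For part 4, let $\bar\sigma=\max(\sigma,\sigma')$. The two integrands in (2) now differ by at most $4\sqrt{\bar\sigma}\,d$. The same argument bounds the distance between the unnormalized vectors by $5\bar\sigma d$. Conclude using $\|\hat a-\hat b\|\le2\|a-b\|/\max(\|a\|,\|b\|)$ and part 2. ∎

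The average over thresholds is what keeps the vocabulary size out of part 3. With a single threshold, many tokens lying exactly at that threshold can enter the support together.

### 4.2 General Upper Bound

Token-by-token verification pays the sum of the total variation distances (Yin et al., 2024). Here that would give a bound of order $\sqrt{nD/\sigma}$. Block verification removes the dependence on $n$.

**Lemma 4.2 (Block verification).** *Let $P$ and $Q$ be laws on $V^n$ with rows $P_h$ and $Q_h$. Suppose that $Q$ is known and that $P_h$ can be computed from $p_h$. Then a decoder of width one outputs $X\sim P$ with*
$$\mathbb E T\le6+6\,\mathbb E\sum_{i=1}^n d(P_{X_{<i}},Q_{X_{<i}})^2 .$$

*Proof.* Condition on the text already emitted, and write strings relative to it. In an *ideal round*, draw $U$ uniformly from $[0,1]$ and generate tokens from $P$. Stop after the first token at which $L_i=Q(X_{1:i})/P(X_{1:i})$ is below $U$, or when the output is complete. This is a stopping rule, so repeated ideal rounds produce a sample from $P$.

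*One call simulates a round.* Let $m(y)$ be the probability that the continuation starts with $y$ and $L_i\ge U$ for all $i\le|y|$. Then
$$m(\varnothing)=1,\qquad m(yv)=\min\{m(y)P(v\mid y),\,Q(yv)\}.$$
When $Q(y)>0$, put $w(y)=m(y)/Q(y)$ and
$$c(y)=\sum_v\min\{w(y)P(v\mid y),\,Q(v\mid y)\},$$
with $c(y)=0$ at full length. Note that $c(y)\le w(y)\le1$.

Draft a full continuation from $Q$. One call determines $w$ and $c$ along it. Independently mark each initial segment $y$ with probability $(w(y)-c(y))/(1-c(y))$, reading $0/0$ as $1$. The empty segment is always marked. Keep the longest marked segment.

Suppose the draft starts with $y$. By backward induction, a strictly longer segment is marked with probability $c(y)$, and $y$ or a longer segment is marked with probability $w(y)$. So $y$ is kept with probability
$$Q(y)(w(y)-c(y))=m(y)-\sum_v m(yv).$$
If $y$ is incomplete, append a token $v$ with probability proportional to $(w(y)P(v\mid y)-Q(v\mid y))_+$. The probability of keeping $y$ and appending $v$ is $m(y)P(v\mid y)-m(yv)$. This is the probability that the ideal round first falls below $U$ at $yv$. A complete $y$ is kept with probability $m(y)$, which also agrees with the ideal round.

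*Counting rounds.* Let $g(L)=(1-\sqrt L)_+^2$. At prefix $h$, write $d_h=d(P_h,Q_h)$. The next token multiplies $\ell=\sqrt L$ by a variable $r$ with $\mathbb Er=1-d_h^2/2$ and $\mathbb Er^2\le1$.

If $\ell\le1$, then $\mathbb E(1-\ell r)^2\le(1-\ell)^2+\ell d_h^2$. If $\ell>1$, then $\mathbb E(1-\ell r)_+^2\le\mathbb E(1-r)^2\le d_h^2$. In both cases $g$ increases by at most $d_h^2$ in expectation.

Each round starts at $g=0$. Every round $k<T$ ends with $g\ge(1-\sqrt{U_k})^2$, where $U_k$ is its uniform variable. The event $\{T\ge k\}$ is independent of $U_k$, and $\mathbb E(1-\sqrt{U_k})^2=1/6$. Thus
$$\frac{\mathbb ET}6=\mathbb E\sum_{k\le T}(1-\sqrt{U_k})^2\le1+\mathbb E\sum_i d_{X_{<i}}^2 .\qquad∎$$

> **Algorithm 1 (Lossless relaxed decoding).** Given $\sigma$, run the decoder of Lemma 4.2 with $P_h=\pi_\sigma(p_h)$ and $Q_h=\pi_\sigma(q_h)$.

**Theorem 4.3 (Lossless upper bound).** *Algorithm 1 is lossless, and it is valid whenever $\sigma\le S$. For every target and drafter,*
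$$\mathbb ET\le6+\frac{162}\sigma\,\mathbb E\sum_{i}d(p_{X_{<i}},q_{X_{<i}})^2\le6+\frac{162}\sigma\,\mathbb E\sum_i\mathrm{KL}(p_{X_{<i}}\Vert q_{X_{<i}}).$$

*Proof.* Apply parts 1 and 3 of Lemma 4.1 together with Lemma 4.2. ∎

The law of $X$ is fixed before the drafter is chosen. The last expectation is therefore an ordinary distillation loss, on text that can be generated in advance. If drafts are limited to $k$ tokens, we apply the theorem to consecutive blocks, and the leading $6$ becomes $6\lceil n/k\rceil$.

### 4.3 General Lower Bound

We first bound the progress that any decoder can make in a call. Write $g\preceq h$ if $g$ is an initial segment of $h$.

**Lemma 4.4 (Progress per call).** *Fix the drafter. Let $(\xi_h)$ be independent finitely valued variables, and let each $p_h$ be a function of $(\xi_g)_{g\preceq h}$. For some $B\ge0$, let the weights $f_h(v)\in[0,e^B]$ be functions of $\xi_h$ with $\mathbb Ef_h(v)\le1$. Put*
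$$\Gamma(x)=\prod_{i\le|x|}f_{x_{<i}}(x_i).$$
*For a decoder of width $W$, let $Z$ be the maximum of $\log\Gamma(x)$ over strings whose proper prefixes have all been evaluated when it stops. Then*
$$\mathbb EZ\le(B+1+\log W)\,\mathbb ET .$$

*Proof.* Fix the decoder's coins, and reveal $\xi_h$ when $h$ is evaluated. The evaluated set is closed under taking prefixes, so the revealed variables determine the decoder's next action. The unrevealed variables keep their product law.

Let $Z_j$ be the maximum after $j$ calls, so $Z_0=0$. Consider a draft in call $j+1$ whose first unevaluated prefix is $g$. Then $\Gamma(g)\le e^{Z_j}$. The partial products of the weights along this draft, starting at $g$, form a nonnegative supermartingale with initial value $1$.

Let $M\ge1$ be the largest such product over all drafts. Ville's inequality and a union bound give $\Pr(\log M>u)\le We^{-u}$, conditionally on the past. So the conditional mean of $\log M$ is at most $1+\log W$.

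Every new string in the maximum extends a newly evaluated prefix by one token. Hence $Z_{j+1}\le Z_j+\log M+B$. Sum over $j<T$. ∎

**Lemma 4.5 (Hidden rows).** *Let $\mu$ be a finitely supported law on $\mathcal P$, and let $q\in\mathcal P$. Suppose that $c(p)=\mathrm{Div}(p,q)/C\le1$ on the support of $\mu$. Suppose also that $\eta\in(0,1]$ and $\lambda>0$ satisfy*
$$\mathbb E_{p\sim\mu}\bigl[e^{\lambda(c(p)+\eta)}\mathbf 1\{v\in\mathcal A(p)\}\bigr]\le1\qquad\text{for all }v. \tag{3}$$
*Then*
$$T_{\rm any}(n,D,W)\ge\frac{\min\{n\eta,\;D/C\}}{2+(1+\log W)/\lambda}.$$

*Proof.* Let $k=\min\{n\eta,D/C\}$. Draw independent rows $\xi_h\sim\mu$, and put $\Psi(h)=\sum_{g\preceq h}(c(\xi_g)+\eta)$. The drafter uses $q$ everywhere. The target uses $\xi_h$ if $\Psi(h)\le k$, and $q$ otherwise. On every string, the total divergence is at most $Ck\le D$.

Apply Lemma 4.4 with
$$f_h(v)=e^{\lambda(c(\xi_h)+\eta)}\mathbf 1\{v\in\mathcal A(\xi_h)\},\qquad B=2\lambda .$$
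Since $\Psi(X_{<n})\ge n\eta\ge k$, the output has a first proper prefix $h$ with $\Psi(h)\ge k$. At each earlier prefix $g$ the target equals $\xi_g$, so validity makes all indicators in $\Gamma(h)$ equal to one. For any $v\in\mathcal A(\xi_h)$, it follows that
$$Z\ge\log\Gamma(hv)=\lambda\Psi(h)\ge\lambda k .$$
The bound therefore holds on average over targets, and hence for some target. ∎

**Theorem 4.6 (Lower bound for all decoders).** *Let $p\in\mathcal P$ have a rejected token, and let $m=|\mathcal A(p)|$.*

1. *For $d^2$ budgets,*
$$T_{\rm any}(n,D,W)\ge\frac{\min\{n/(m+1),\;D/(2S_p)\}}{6+4\log W}.$$
2. *For KL budgets, a monotone criterion and $\mathcal P=\Delta$,*
$$T_{\rm any}(n,D,W)\ge\frac{\min\{n,\;D/(4S_p)\}}{5+3\log W}.$$

*Proof.* For $v\in\mathcal A(p)$, let $p^v$ be $p$ with the probabilities of $v$ and $x^*$ exchanged. Let $\mu$ be uniform on $p$ and these $m$ rows. Take $q=p$, $\eta=1/(m+1)$, $\lambda=1/4$, and
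$$C=\sum_{v\in\mathcal A(p)}\mathrm{Div}(p^v,p). \tag{4}$$
For $d^2$, this equals $2S_p$. We have $\mathbb E_\mu c=\eta$. Since $e^x\le1+2x$ on $[0,1/2]$, we get $\mathbb E_\mu e^{\lambda(c+\eta)}\le1+\eta$.

Every token is rejected by at least one of the $m+1$ rows. Dropping that row lowers the expectation by at least $\eta$. So (3) holds, and Lemma 4.5 gives part 1.

For part 2, take the accepted tokens, add $x^*$ if $m$ is odd, and split them into pairs $(u_j,v_j)$ with $p(u_j)\ge p(v_j)$. Obtain $p'$ by lowering each $v_j$ to $\theta_p$ and giving the removed mass to $u_j$. Monotonicity gives $\vartheta(p')\ge\vartheta(p)\ge\theta_p$, so $p'$ accepts only tokens among the $u_j$.

Obtain $p''$ from $p'$ by exchanging the tokens in every pair. The accepted sets of $p'$ and $p''$ are disjoint. Let $q=(p'+p'')/2$ and $b_j=p'(u_j)$. Bounding KL by $\chi^2$ gives
$$\mathrm{KL}(p''\Vert q)=\mathrm{KL}(p'\Vert q)\le\sum_j\frac{(b_j-\theta_p)^2}{b_j+\theta_p}\le2\sum_j\bigl(\sqrt{b_j}-\sqrt{\theta_p}\bigr)^2\le4S_p .$$
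The last step uses the subadditivity of $x\mapsto\sqrt{\theta_p+x}-\sqrt{\theta_p}$.

Take $\mu$ uniform on $\{p',p''\}$, with $C=4S_p$, $\eta=1$ and $\lambda=1/3$. Then (3) holds because $e^{2/3}<2$. ∎

### 4.4 Optimality of the Certificate

**Theorem 4.7 (Losslessness costs a constant).** *For every level-set criterion, every class $\mathcal P$, and $d^2$ budgets,*
$$\frac D{12S}\;\le\;\sup_nT_{\rm any}(n,D,1)\;\le\;\sup_nT_{\rm lossless}(n,D,1)\;\le\;6+\frac{162D}S .$$
*For monotone criteria on $\Delta$, the same holds for KL budgets with $20$ in place of $12$. If $S=0$, both suprema are infinite.*

*Proof.* In Theorem 4.6, let $n$ grow and then let $S_p$ approach $S$. For the upper bound, use Theorem 4.3 with $\sigma=S$. ∎

The result also applies to decoders that were not designed around a level set.

**Corollary 4.8 (One sampler for all decoders).** *Suppose a decoder of width one, with any verification rule, satisfies $\mathbb ET\le a+bD$ for all $n$, all $D$, and all pairs of $d^2$ budget $D$. Let $\sigma=\min\{1,1/(12b)\}$.*

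*For $p\in\mathcal P$, let $\beta(p)$ be the least probability of a token that this decoder can emit at a row that is a permutation of $p$. Then $\pi_\sigma(p)$ is supported on $\{v:p(v)\ge\beta(p)\}$, and Algorithm 1 satisfies $\mathbb ET\le6+162\max\{1,12b\}D$.*

*Proof.* The sets $\{v:p(v)\ge\beta(p)\}$ form a level-set criterion for which the given decoder is valid. Let $n$ and then $D$ grow in Theorem 4.6. This gives $S_p\ge1/(12b)$ at every row with a rejected token. At all other rows $S_p=1$. Now apply Lemma 4.1 and Theorem 4.3. ∎

We next compute $S$ for specific criteria. For use with trees, call a criterion *$\kappa$-separated* on $\mathcal P$, where $\kappa\ge1$, if two rows $p',p''\in\mathcal P$ have disjoint accepted sets and $\mathrm{KL}(p''\Vert p')\le\kappa S$.

### 4.5 Additive Relaxed Acceptance

**Corollary 4.9.** *The additive criterion has $S=1-\sqrt{1-t^2}\ge t^2/2$. For $t\le1/2$ it is $5$-separated.*

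*Proof.* At a row with a rejected token, put $a=p_{\max}$ and $b=\theta_p$. Then $a-b\ge t$ and $a+b\le1$, so
$$S_p\ge(\sqrt a-\sqrt b)^2=\frac{(a-b)^2}{a+b+\sqrt{(a+b)^2-(a-b)^2}}\ge\frac{t^2}{1+\sqrt{1-t^2}}=1-\sqrt{1-t^2}.$$
Equality holds at $p'=(\frac{1+t}2,\frac{1-t}2)$. Exchanging these two entries gives a row $p''$ with a disjoint accepted set. For $t\le1/2$,
$$\mathrm{KL}(p''\Vert p')=t\log\frac{1+t}{1-t}\le2t^2\log3\le5S.\qquad∎$$

Thus $O(1+D/t^2)$ calls suffice on every target, with every token within $t$ of the mode and no influence from the drafter.

### 4.6 Multiplicative Relaxed Acceptance

**Corollary 4.10.** *Let $\mathcal P=\{p:p_{\max}\ge c_0\}$, where $c_0\le1/2$ and $|V|\ge1/(\alpha c_0)$. The multiplicative criterion has $S=(1-\sqrt\alpha)^2c_0$ and is $(4+\log(1/\alpha))$-separated. On unrestricted targets, a valid lossless decoder of width one achieves*
$$\mathbb ET\le6+\frac{1800}{(1-\sqrt\alpha)^2}\,\mathbb E\sum_i\frac{\mathrm{KL}(p_{X_{<i}}\Vert q_{X_{<i}})}{\max_v p_{X_{<i}}(v)} .$$

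*Proof.* A mode alone contributes at least $\sigma(p):=(1-\sqrt\alpha)^2p_{\max}$ to $S_p$. Equality holds at a row $p'$ whose two largest entries are $c_0$ and $\alpha c_0$. Such a row exists by the assumptions on $c_0$ and $|V|$. Exchanging those entries costs $c_0(1-\alpha)\log(1/\alpha)$ in KL, and Lemma A.1 gives the separation.

For the last claim, note that $\sqrt{\sigma(p)}$ is $1$-Lipschitz in $d$. Apply Lemma 4.2 to the rows $\pi_{\sigma(p_h)}(p_h)$ and $\pi_{\sigma(q_h)}(q_h)$, and use part 4 of Lemma 4.1. ∎

### 4.7 Greedy and Top-m Acceptance

**Corollary 4.11.** *Let $m<|V|$. Suppose a criterion accepts at most $m$ tokens whenever the $m+1$ largest probabilities are distinct. Then $S=0$. For either divergence and every $D>0$,*
$$T_{\rm any}(n,D,W)\ge\frac n{(m+1)(6+4\log W)} .$$

*Proof.* Let $p$ have $m+1$ distinct positive entries, all tending to $1/(m+1)$. Then $S_p$ tends to zero, as does the constant (4) for either divergence. Apply the argument for part 1 of Theorem 4.6. ∎

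Adding a top-$m$ test to a relaxed criterion therefore destroys its margin-free guarantee.

### 4.8 Entropy Based Acceptance

**Corollary 4.12.** *Fix $\epsilon_0$ and $\delta_0$. Let $\mathcal P=\{p:H(p)\le H_0\}$, where $H_0\le\log|V|$ is sufficiently large. The entropy-based criterion has $S=\Theta(1/H_0)$ and is $O(1)$-separated. In contrast, $\inf_{p\in\mathcal P}R_p=O(e^{-H_0})$.*

*Proof.* Put $a=\frac12\log(1/\delta_0)$. By Markov's inequality, the tokens with $-\log p(v)\le H(p)+a$ have total mass at least $a/(H(p)+a)$. Each of them satisfies $\theta_p\le\sqrt{\delta_0}\,p(v)$. Hence
$$S_p\ge(1-\delta_0^{1/4})^2\,\frac a{H(p)+a}.$$

Let $M=\lfloor e^{H_0}\rfloor-1$ and $\beta=\log(2/\delta_0)/\log M$. For large $H_0$, we have $\beta\le1/2$ and $M\ge1/\epsilon_0$. Let $p''$ be uniform on $M$ tokens. Let $p'$ put mass $\beta$ on one further token and spread the rest according to $p''$.

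Then $H(p')\le\log2+(1-\beta)\log M=\log(\delta_0M)$, so $\vartheta(p')\ge1/M$. Thus $p'$ accepts only the further token, which $p''$ rejects. Both rows lie in $\mathcal P$, and
$$S\le S_{p'}\le\beta,\qquad\mathrm{KL}(p''\Vert p')=-\log(1-\beta)\le2\beta .$$
Finally, (1) gives $R_{p''}\le4/M$. ∎

For this criterion, the one-step certificate yields a worst-case bound of at least order $e^{H_0}$ calls per nat. Algorithm 1 uses $O(H_0)$ calls per nat and is also lossless.

## 5 Tree Based Acceptance

In this section, budgets are measured in KL, and $\epsilon=D/n$ is the error per token.

### 5.1 Upper Bound

**Lemma 5.1 (Sampling with many drafts).** *In the setting of Lemma 4.2, if $W\ge30$, a decoder of width $W$ outputs $X\sim P$ with*
$$\mathbb ET\le2+\frac{8\,\mathrm{KL}(P\Vert Q)}{\log W}.$$

*Proof.* We cut a sample from $P$ into segments and generate them in turn. Condition on the earlier segments. Put $M=W/2$ and $\Lambda(y)=P(y)/Q(y)$, with $\Lambda(y)=0$ if $P(y)=0$. Let
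$$e(y)=\sum_vP(v\mid y)\,\mathbf 1\{\Lambda(yv)>M\}.$$
The segment ends at the first nonempty $y$ for which one of the following holds:

- (a) $\Lambda(y)>M$;
- (b) $\sum_{0\le j<|y|}e(y_{1:j})\ge1$;
- (c) the output is complete.

Call $y$ *open* if the segment has not ended at or before $y$. For open $y$, let $b(y)$ be the probability under $P$ that the next token ends the segment. Along any string, $b=e$ at all open prefixes except possibly the last, and these values sum to less than $1$. So $b$ sums to at most $2$ over the open prefixes.

Draw a draft from $Q$, and select at most one of its open prefixes, choosing $y$ with probability $\Lambda(y)b(y)/W$. These probabilities sum to at most $1$, because $\Lambda(y)\le M$. If $y$ is selected, append a token from $P(\cdot\mid y)$ conditioned on ending the segment.

Each complete segment $yv$ is produced with probability exactly $P(yv)/W$. Try $W$ independent drafts in a call and keep the first success, repeating the call if there is none. The resulting segment has the correct law. A call succeeds with probability $1-(1-1/W)^W\ge1/2$.

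Let $N_a$ and $N_b$ count the segments that satisfy (a) and (b). The sum of $e$ over all generation steps has mean $\mathbb EN_a$ and is at least $N_b$. Hence $\mathbb EN_b\le\mathbb EN_a$, and $\mathbb ET\le2(1+2\,\mathbb EN_a)$.

For each completed segment, $\mathbb E[1/\Lambda\mid\text{past}]\le1$. Since $\log x+1/x-1\ge0$,
$$\mathrm{KL}(P\Vert Q)\ge\mathbb E\sum_{\text{segments}}\Bigl(\log\Lambda+\frac1\Lambda-1\Bigr)\ge(\log M-1)\,\mathbb EN_a\ge\frac{\log W}2\,\mathbb EN_a .$$
Substituting this bound on $\mathbb EN_a$ proves the lemma. ∎

The divergence $\mathrm{KL}(\pi_\sigma(p)\Vert\pi_\sigma(q))$ can be infinite. We therefore mix a little of $q$ into the proposals. This does not change the output law.

**Theorem 5.2 (Lossless trees).** *Let $0<\epsilon\le\sigma\le S$ and $W\ge30$. There is a valid lossless decoder of width $W$, with the same output law as Algorithm 1, such that*
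$$\mathbb ET\le2+232\,\frac D\sigma\cdot\frac{7+\log(1/\epsilon)}{\log W}$$
*whenever $\mathbb E\sum_i\mathrm{KL}(p_{X_{<i}}\Vert q_{X_{<i}})\le D$.*

*Proof.* Let $\eta=\epsilon/\sigma$, $P_h=\pi_\sigma(p_h)$ and $Q_h=(1-\eta)\pi_\sigma(q_h)+\eta q_h$. Write $k_h=\mathrm{KL}(p_h\Vert q_h)$. Convexity of $d^2$ and Lemma 4.1 give
$$d(P_h,Q_h)^2\le\frac{27k_h}\sigma+2\eta .$$
Consider a token with $P_h(v)>Q_h(v)$. Since $P_h(v)\le3p_h(v)/\sigma$ and $Q_h(v)\ge\eta q_h(v)$,
$$\log\frac{P_h(v)}{Q_h(v)}\le1+\log\frac3\epsilon+\Bigl(\log\frac{p_h(v)}{q_h(v)}-1\Bigr)_+ .$$
For the same token, $(\sqrt{P_h(v)}-\sqrt{Q_h(v)})^2\le3p_h(v)/\sigma$. Parts 1 and 3 of Lemma A.1 now give
$$\mathrm{KL}(P_h\Vert Q_h)\le\Bigl(5+\log\frac3\epsilon\Bigr)\Bigl(\frac{27k_h}\sigma+2\eta\Bigr)+\frac{3k_h}\sigma .$$
By the chain rule and $n\eta=D/\sigma$, we obtain $\mathrm{KL}(P\Vert Q)\le29(D/\sigma)(7+\log(1/\epsilon))$. Apply Lemma 5.1. ∎

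### 5.2 Lower Bound

The factor $\log(1/\epsilon)$ is necessary for separated criteria, because the decoder must also locate the rare errors.

**Lemma 5.3 (Rare errors).** *Suppose $p',p''\in\mathcal P$ have disjoint accepted sets and $\mathrm{KL}(p''\Vert p')\le K$. If $\epsilon\le\min\{K^2,e^{-4}\}$, then*
$$T_{\rm any}(n,D,W)\ge\frac{D/K}{3+4\log W/\log(1/\epsilon)} .$$

*Proof.* In Lemma 4.5, take $q=p'$, $C=K$, $\eta=\epsilon/K$ and $\lambda=\frac12\log(1/\eta)$. Then $\eta\le\sqrt\epsilon$, so $\lambda\ge\frac14\log(1/\epsilon)\ge1$. Let $\mu(p')=e^{-\lambda\eta}$, and put the remaining mass on $p''$.

For a token accepted by $p'$, the left side of (3) equals $1$. For any other token it is at most
$$(e^{\lambda\eta}-1)e^\lambda\le2\lambda\eta e^\lambda=\sqrt\eta\,\log(1/\eta)<1 .$$
So (3) holds. Since $n\eta=D/K$, the claim follows. ∎

### 5.3 The Optimal Rate

**Theorem 5.4 (Every tree width).** *Suppose the criterion is $\kappa$-separated and $D/n\le\min\{S^2,e^{-4}\}$. For every $W\ge1$, both $T_{\rm any}(n,D,W)$ and $T_{\rm lossless}(n,D,W)$ are*
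$$\Theta\!\left(1+\frac{D/S}{1+\log W/\log(n/D)}\right),$$
*with constants depending only on $\kappa$.*

*Proof.* For the lower bound, use Lemma 5.3 with $K=\kappa S$, together with $T\ge1$. For the upper bound, take $\sigma=S$. Use Theorem 4.3 if $W\le n/D$. Otherwise $W>e^4>30$, and Theorem 5.2 applies. ∎

Corollaries 4.9, 4.10 and 4.12 show that this covers the three relaxed criteria. For additive relaxation with $t\le1/2$, the constants are absolute. In the worst case, extra drafts save only a constant factor as long as their number is polynomial in $1/\epsilon$.

## 6 Limits of Lossless Decoding

### 6.1 Randomness Is Necessary

One might hope to replace our sampler by a deterministic rule, using rounding, tie-breaking with memory, or lookahead. The next theorem excludes all such rules.

We use the Poincaré–Miranda theorem (Miranda, 1940). It states that a continuous map $f:[0,1]^k\to\mathbb R^k$ has a zero if each $f_i$ is nonpositive on the face $z_i=0$ and nonnegative on the face $z_i=1$.

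**Theorem 6.1 (Entropy or calls).** *Suppose $\mathcal P$ contains every row supported on two tokens, and each point mass accepts only its own token. For every valid lossless decoder of width $W$ and every $D>0$, some pair of KL budget $D$ satisfies*
$$H(X)+\log(nW+1)\,\mathbb ET\ge n\log2 .$$
*In particular, if the output is a function of the target alone, then $\mathbb ET\ge n/\log_2(nW+1)$.*

*Proof.* Name two tokens $0$ and $1$. Give token $1$ the label $1$, and give every other token the label $0$. Let $Y$ be the label string of the output.

Let $\mathcal B$ be the set of binary strings of length less than $n$. Each $\omega\in[0,1]^{\mathcal B}$ defines a target, whose row at any prefix with label string $w$ is $\mathrm{Bernoulli}(\omega_w)$.

Fix an integer $N\ge n/D$. Given $z\in[0,1]^{\mathcal B}$, draw a single uniform $U\in[0,1)$ and set
$$\omega_w=\lfloor Nz_w+U\rfloor/N\qquad\text{for all }w .$$
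By losslessness, this determines the law of $Y$ before any drafter is chosen. The law of $\omega$, and hence of $Y$, is continuous in $z$. Define
$$f_w(z)=\Pr(Y\text{ starts with }w1)-\Pr(Y\text{ starts with }w0).$$
Validity gives $f_w\le0$ when $z_w=0$, and $f_w\ge0$ when $z_w=1$. So there is a point $z$ at which every $f_w$ vanishes. At that point $Y$ is uniform on $\{0,1\}^n$.

Fix this $z$. Each $\omega_w$ takes its values among two adjacent multiples of $1/N$ in $[0,1]$. Let the drafter use their midpoint. Bounding KL by $\chi^2$ shows that each row has divergence at most $1/N$. Every resulting pair therefore has budget $D$.

Each $\omega_w$ jumps at most once as $U$ increases. A call reads at most $nW$ rows, so it has at most $nW+1$ possible answers. Given the decoder's coins, the transcripts thus form a prefix code over an alphabet of that size. By Kraft's inequality, their conditional entropy is at most $\log(nW+1)\,\mathbb ET$.

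The coins are independent of $\omega$, and together with the transcript they determine $Y$. Therefore
$$n\log2=H(Y\mid\omega)+I(Y;\omega)\le H(X\mid\omega)+\log(nW+1)\,\mathbb ET .$$
Some value of $\omega$ satisfies the claimed inequality. ∎

For additive relaxation, the contrast is sharp. As $D\to0$, Algorithm 1 uses at most $6+o(1)$ calls. Every deterministic lossless rule of polynomial width still needs $\Omega(n/\log n)$.

### 6.2 Uniformly Small Errors

If the error at every step is below the certificate of Sharma (2026), the usual relaxed decoder finishes in one call. A lossless decoder cannot match this, and Algorithm 1 already pays the least possible rate.

**Theorem 6.2.** *Consider additive relaxation with $t\le1/2$, and let $0<\epsilon\le t^2$. For every valid lossless decoder of width $W$, some pair has $\mathrm{KL}(p_h\Vert q_h)\le\epsilon$ at every prefix and*
$$\mathbb ET\ge\frac{n\epsilon}{36\,t^2(2+\log W)} .$$

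*Proof.* Let $N=\lceil2t/\sqrt\epsilon\rceil\le3t/\sqrt\epsilon$, and let $r_j=\mathrm{Bernoulli}(\frac{1-t}2+\frac{tj}N)$. The row $r_0$ accepts only token $0$, and $r_N$ accepts only token $1$.

Independently for each prefix, draw $e_h$ uniformly from $\{1,\dots,N\}$ and then $\xi_h$ uniformly from $\{e_h-1,e_h\}$. Set $p_h=r_{\xi_h}$ and $q_h=r_{e_h-1/2}$. The $\chi^2$ bound gives $\mathrm{KL}(p_h\Vert q_h)\le4t^2/(3N^2)\le\epsilon$.

Fix $h$ and $v$, and let $a_j=\Pr(X\text{ starts with }hv\mid\xi_h=j)$. By losslessness and independence, also conditioning on $e_h$ leaves this probability unchanged. Put $\bar a_j=(a_{j-1}+a_j)/2$ and
$$f_h(v)=a_{\xi_h}/\bar a_{e_h},$$
reading $0/0$ as $1$. Given the drafter, these weights have mean $1$ and are at most $2$. Applying Lemma 4.4 and averaging over drafters gives
$$\mathbb E\log\Gamma(X)\le(2+\log W)\,\mathbb ET .$$

With $\varphi$ as in Lemma A.1, the contribution of $(h,v)$ to the left side is
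$$\frac1{2N}\sum_{j=1}^N\bigl[\varphi(a_{j-1},\bar a_j)+\varphi(a_j,\bar a_j)\bigr]\ge\frac1{4N}\sum_{j=1}^N\bigl(\sqrt{a_j}-\sqrt{a_{j-1}}\bigr)^2\ge\frac{\max_ja_j}{4N^2}.$$
The last step is Cauchy–Schwarz, using that validity forces $a_0=0$ or $a_N=0$.

Finally, $\max_ja_j\ge\Pr(X\text{ starts with }hv)$, and these probabilities sum to $n$ over all $(h,v)$. Hence $\mathbb E\log\Gamma(X)\ge n/(4N^2)\ge n\epsilon/(36t^2)$. ∎

## 7 Conclusion

Relaxed acceptance enlarges the set of permitted tokens and also hands the choice among them to the drafter. We have shown that, up to a constant, the worst-case guarantee under a total error budget comes from the first change alone. The certificate $S$ determines the optimal number of calls for every level-set criterion, and one explicit sampler attains it with an output law that is independent of the drafter. For the three standard relaxed criteria and small per-token error, this remains true at every tree width. No deterministic rule can do the same.

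Several questions remain. For monotone criteria that are not $O(1)$-separated, our bounds for wide trees differ by a factor of up to order $\log(n/D)$. The best constant in Theorem 4.7 is unknown. It also remains to measure the speed and text quality of $\pi_\sigma$ on real models.

## References

- T. Cai, Y. Li, Z. Geng, H. Peng, J. D. Lee, D. Chen, and T. Dao. Medusa: Simple LLM inference acceleration framework with multiple decoding heads. *ICML*, 2024.
- Z. Chase, S. Moran, and A. Yehudayoff. Stability and replicability in learning. *FOCS*, 2023.
- S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Annals of Applied Probability*, 2018.
- C. Chen, S. Borgeaud, G. Irving, J.-B. Lespiau, L. Sifre, and J. Jumper. Accelerating large language model decoding with speculative sampling. arXiv:2302.01318, 2023.
- M. Daliri, C. Musco, and A. T. Suresh. Coupling without communication and drafter-invariant speculative decoding. arXiv:2408.07978, 2025.
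- P. Dixon, A. Pavan, J. Vander Woude, and N. V. Vinodchandran. List and certificate complexities in replicable learning. *NeurIPS*, 2023.
- A. Epasto, M. Mahdian, V. Mirrokni, and M. Zampetakis. Optimal approximation–smoothness tradeoffs for soft-max functions. arXiv:2010.11450, 2020.
- J. M. Hellerstein. On the complexity of determinations. arXiv:2603.28031, 2026.
- J. Hewitt, C. D. Manning, and P. Liang. Truncation sampling as language model desmoothing. arXiv:2210.15191, 2022.
- S. Kobus and D. Gündüz. Speculative sampling via exponential races. *Findings of ACL*, 2025.
- Y. Leviathan, M. Kalman, and Y. Matias. Fast inference from transformers via speculative decoding. *ICML*, 2023.
- C. Miranda. Un'osservazione su un teorema di Brouwer. *Bollettino dell'Unione Matematica Italiana*, 1940.
- T. Pan. The budget decides the drafter: Cross-entropy rates for speculative decoding. arXiv:2612.04869, 2026.
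- S. Pankratov and D. Alistarh. Speculative decoding speed-of-light: Optimal lower bounds via branching random walks. arXiv:2512.11718, 2025.
- B. Peters, V. Niculae, and A. F. T. Martins. Sparse sequence-to-sequence models. *ACL*, 2019.
- A. Sharma. When is a draft accepted? A theory of acceptance in speculative decoding. arXiv:2606.30265, 2026.
- M. Stern, N. Shazeer, and J. Uszkoreit. Blockwise parallel decoding for deep autoregressive models. *NeurIPS*, 2018.
- Z. Sun, U. Mendlovic, Y. Leviathan, A. Aharoni, J. H. Ro, A. Beirami, and A. T. Suresh. Block verification accelerates speculative decoding. *ICLR*, 2025.
- T. Wang, Y. Zhou, H. Li, W. Wang, Z. Xiao, C. Zheng, and J. Shang. Revisiting lossy verification in speculative decoding: Mechanisms, trade-offs, and failure modes. arXiv:2607.26627, 2026.
- G. Xia, L. Ribar, and P. Balanca. A practical investigation of training-free relaxed speculative decoding. arXiv:2607.08690, 2026.
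- M. Yin, M. Chen, K. Huang, and M. Wang. A theoretical perspective for speculative decoding algorithm. *NeurIPS*, 2024.

## A Appendix

### A.1 Comparing KL and Hellinger Terms

Let $\varphi(a,b)=a\log(a/b)-a+b$, with the usual conventions at zero. Then $\mathrm{KL}(p\Vert q)=\sum_v\varphi(p(v),q(v))$. The following estimates are standard, and we include proofs for completeness.

**Lemma A.1.** *For $a\ge0$ and $b>0$:*

1. *$(\sqrt a-\sqrt b)^2\le\varphi(a,b)\le\bigl(4+(\log(a/b))_+\bigr)(\sqrt a-\sqrt b)^2$.*
2. *If $a>b$, then $(a-b)\log(a/b)\le(4+\log(a/b))(\sqrt a-\sqrt b)^2$.*
3. *$a\,(\log(a/b)-1)_+\le\varphi(a,b)$.*

*Proof.* The case $a=0$ is immediate. Otherwise put $x=\sqrt{a/b}$, so that $\varphi(a,b)=b(2x^2\log x-x^2+1)$. The inequality $\log x\ge1-1/x$ gives the lower bound in part 1.

For $x>1$,
$$(a-b)\log\frac ab=b(x-1)^2\Bigl(2\log x+\frac{4\log x}{x-1}\Bigr),$$
and $\log x\le x-1$ gives part 2. Since $\varphi(a,b)\le\varphi(a,b)+\varphi(b,a)=(a-b)\log(a/b)$, the upper bound in part 1 follows for $x>1$. For $x\le1$, the same bound on $\log x$ gives $\varphi(a,b)\le b(x-1)^2(2x+1)\le3(\sqrt a-\sqrt b)^2$.

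Part 3 holds because $\varphi(a,b)\ge0$ and $\varphi(a,b)=a(\log(a/b)-1)+b$. ∎
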